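# A Simpler Proof of the Faster Rates of Private Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Differentially Private Stochastic Convex Optimization (DP-SCO) when the population risk satisfies the Tsybakov Noise Condition (TNC) with exponent $\theta>1$. The main theorem of Su, Hu and Wang asserts an expected excess risk of $O((\frac1{\sqrt n}+\frac d{n\epsilon})^{\frac\theta{\theta-1}})$ for $\epsilon$-DP and $O((\frac1{\sqrt n}+\frac{\sqrt{d\log(1/\delta)}}{n\epsilon})^{\frac\theta{\theta-1}})$ for $(\epsilon,\delta)$-DP, given only a lower bound on $\theta$. We give an elementary proof of both rates, with no logarithmic loss and no knowledge of the TNC parameters. Its core is one noisy proximal step and one potential inequality. Two short supplements cover degenerate ranges of the parameters. Our algorithm differs from the original one, and it has to: we show that the original misses the stated rate on a one-dimensional quadratic.

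## 1 Introduction

Differential privacy [8] limits what a trained model can reveal about any one training example. Its cost is well understood for general convex Lipschitz losses, where the optimal excess population risk under $(\epsilon,\delta)$-DP has order $1/\sqrt n+\sqrt{d\log(1/\delta)}/(n\epsilon)$ [3, 10].

Su, Hu and Wang [16] studied population risks that grow at least like the $\theta$-th power of the distance to the optimal set. Their strongest upper bound, the theorem on Iterated Phased-SGD, raises the convex rate to the power $\theta/(\theta-1)$ with no logarithmic loss. The argument has three layers: regret and stability bounds for SGD, the localization theorem of [10] built on them, and a nonlinear recursion over repeated calls to that theorem. The last layer needs step sizes tuned to the current distance from the optimum, which the algorithm does not know. This leads to the following question.

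**Is there a direct proof of these rates that keeps both the absence of logarithms and the adaptivity to unknown growth?**

We show that there is.

- We obtain both rates under the hypotheses of [16], without needing the lower bound on $\theta$ (Theorem 1). Instead of guessing a distance, we prescribe a *slope* $\tau$ and privately search for a proximal step that has about this slope. Each step moves a Lipschitz envelope of the excess risk halfway down to the error associated with $\tau$ (Lemma 5). Summing a geometric series then gives the rate (Theorem 2).
- We show that the bound fails for Iterated Phased-SGD itself (Proposition 1). The theorem of [16] must therefore be read as saying that *some* algorithm with the same inputs attains the rates. That is the statement we prove.

All proofs are in the Appendix.

## 2 Related Work

Restart schemes adapt to unknown growth at a logarithmic cost. See [12] for the non-private case and [17] for private optimization with heavy tails. The result closest to [16] is due to Asi, Levy and Duchi [2]. They combine restarts, localization and high-probability generalization bounds for stable algorithms, and obtain the same rates up to logarithmic factors. For deterministic problems, Jiang, Tang and Zhang [11] avoid such factors with a certificate based on slopes.

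Several of our ingredients come from earlier work. Perturbing a regularized empirical minimizer is due to [7], and iterating this on disjoint batches is due to [10]. The second half of each of our rounds does the job of their localization. Proximal steps with relative error go back to Rockafellar [15]. An unknown scale is found by a one-dimensional search in [6], and by regularizing with an unsquared norm in [13]. Our potential, the classical Pasch–Hausdorff envelope, is the value of such a regularized problem.

Section 4.2 uses a variant of the inverse sensitivity mechanism [1], which [2] applied to empirical risks with growth, losing a logarithm. Its geometric weights are in the spirit of smooth sensitivity [14]. Lemma 7 adapts the Bregman divergence argument of Carmon, Livni and Yehudayoff [5].

**Comparison with [16].**

**1)** We use no lemma of [16], no analysis of SGD, no localization theorem and no generalization theorem for stable algorithms. The privacy and concentration results we import are the textbook facts in Lemma 2.

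**2)** We need neither a known lower bound on $\theta$ nor a large $n$, and our smoothness requirement is weaker.

**3)** We match the privacy and risk guarantees, which are all that the theorem asserts. We do not match the linear running time of Phased-SGD. Our proximal problems are solved exactly, and we do not claim that Algorithm 3 is efficient.

## 3 Preliminaries

Norms are Euclidean, logarithms are natural, and $\Pi$ denotes projection onto $\mathcal W$.

**Definition 1 (Differential privacy [8]).** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(S)\in E]\le e^\epsilon\Pr[\mathcal A(S')\in E]+\delta$ for every event $E$ and all datasets $S,S'$ that differ in one entry. The case $\delta=0$ is $\epsilon$-DP. A map $q$ has *sensitivity* $s$ if $\|q(S)-q(S')\|\le s$ for all such pairs.

**Definition 2 (DP-SCO).** We are given a closed convex set $\mathcal W\subseteq\mathbb R^d$ and a dataset $S$ of $n$ i.i.d. samples. Each loss $f(\cdot,x)$ is convex, $L$-Lipschitz and $\beta$-smooth on $\mathcal W$, the last meaning that its gradient is $\beta$-Lipschitz. The goal is to privately minimize $F(w)=\mathbb E f(w,x)$. We write $\Delta=F-\min_{\mathcal W}F$, and $F_B$ for the average loss on a batch $B$.

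**Definition 3 (TNC).** Let $w^*$ be the projection of $w$ onto the set $\mathcal W_*$ of minimizers of $F$. For $\theta>1$ and $\lambda>0$, $F$ is $(\theta,\lambda)$-TNC if $\Delta(w)\ge\lambda\|w-w^*\|^\theta$ on $\mathcal W$.

As in [16], we assume $\epsilon\le2\log(1/\delta)$ when $\delta>0$. To treat both privacy models at once, put

$$
\kappa=\begin{cases}d/\epsilon,&\delta=0,\\ \sqrt{d\log(1/\delta)}/\epsilon,&\delta>0,\end{cases}\qquad r=\frac1{\sqrt n}+\frac\kappa n,\qquad p=\frac\theta{\theta-1},\qquad H(t)=\lambda^{-\frac1{\theta-1}}t^p .
$$

Constants in $O(\cdot)$ depend only on $p$, and are uniform over $\theta\ge\bar\theta$ for any fixed $\bar\theta>1$.

**Lemma 1.** Under TNC, $\Delta(w)\le t\|w-w^*\|$ with $t\ge 0$ implies $\Delta(w)\le H(t)$. In particular $\Delta\le H(L)$.

**Lemma 2 (Standard facts).** Let $t\ge1$.

(a) Let $\zeta$ have density proportional to $e^{-\epsilon\|\zeta\|}$ if $\delta=0$, and law $\mathcal N(0,4\epsilon^{-2}\log(1/\delta)\mathbb I_d)$ otherwise. If $q$ has sensitivity $s$, then $q(S)+s\zeta$ is $(\epsilon,\delta)$-DP. Also $\Pr[\|\zeta\|>5\kappa t]\le e^{-t}$.

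(b) (Sparse vector.) Let $q_1,q_2,\dots$ be real queries of sensitivity $s$. Draw independent $\nu_0\sim\mathrm{Lap}(2s/\epsilon_0)$ and $\nu_j\sim\mathrm{Lap}(4s/\epsilon_0)$. For a fixed threshold $T$, releasing the first $j$ with $q_j(S)+\nu_j\le T+\nu_0$ is $\epsilon_0$-DP.

(c) If $\|\nabla f\|\le1$, $u$ is fixed and $B$ consists of $m$ i.i.d. samples, then $\Pr[\|\nabla F_B(u)-\nabla F(u)\|>3t/\sqrt m]\le e^{-t}$.

## 4 Upper Bounds of Excess Population Risk

**Theorem 1.** Let $w_0\in\mathcal W$ and $D>0$ satisfy $\|w_0-w_0^*\|\le D$, and suppose $\beta\le2L\max\{n,\kappa\}/D$. There is an $(\epsilon,\delta)$-DP algorithm, depending on neither $\theta$ nor $\lambda$, whose output $\hat w\in\mathcal W$ satisfies

$$
\mathbb E F(\hat w)-\min_{\mathcal W}F=O\left(\Big(\frac{L^\theta}\lambda\Big)^{\frac1{\theta-1}}\Big(\frac1{\sqrt n}+\frac\kappa n\Big)^{\frac\theta{\theta-1}}\right)
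$$

whenever $F$ is $(\theta,\lambda)$-TNC.

The step size hypothesis $\eta_t\le1/\beta$ of [16] gives $\beta\le\frac LD\max\{\sqrt n/4,2\kappa\}$, so it implies ours.

**Lemma 3 (Normalization).** It suffices to prove Theorem 1 when $n\ge5$, $\mathcal W$ has diameter $1$ and nonempty interior, $L=1$ and $\beta=8n$.

We assume this normalization for the rest of Section 4. The goal is then $\mathbb E\Delta(\hat w)=O(H(r))$.

### 4.1 Proximal Steps with a Prescribed Slope

Fix $w\in\mathcal W$. For a convex differentiable $G$, define the proximal point and its slope by

$$
y_G(\gamma)=\arg\min_{u\in\mathcal W}\Big\{G(u)+\frac{\|u-w\|^2}{2\gamma}\Big\},\qquad g_G(\gamma)=\frac{\|w-y_G(\gamma)\|}\gamma .
$$

We write $y_B,g_B$ when $G=F_B$, and omit the subscript when $G=F$. The following properties are classical.

**Lemma 4.** Let $G,G'$ be convex and differentiable, and let $y=y_G(\gamma)$.

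(i) $G(u)\ge G(y)+\langle w-y,u-y\rangle/\gamma$ for all $u\in\mathcal W$.

(ii) $\|y_{G'}(\gamma)-y\|\le\gamma\|\nabla G'(y)-\nabla G(y)\|$.

(iii) $g_G(\gamma)$ is nonincreasing in $\gamma$, and $\gamma g_G(\gamma)$ is nondecreasing.

Part (ii) controls both the sampling error and the sensitivity. On $m$ samples, $y_B(\gamma)$ has sensitivity $2\gamma/m$ and $g_B(\gamma)$ has sensitivity $2/m$. Set

$$
\epsilon_0=\max\{\epsilon,\delta\},\qquad \rho=r+\frac{\log n}{n\epsilon_0},\qquad \tau_i=2^{22}i^4\rho,\qquad m_i=\Big\lfloor\frac n{16i^3}\Big\rfloor,
$$

and let $N\ge0$ be the largest integer with $\tau_N\le1$. We call $i$ a *level*.

> **Algorithm 1: Step$(w,i)$**
> 1. Take the next two unused batches $B,B'$, each of size $m_i$.
> 2. Apply Lemma 2(b) to the queries $g_B(\gamma)$ for $\gamma=2^{-n},2^{-n+1},\dots,2^n$, with threshold $\tau_i/2$. Let $\gamma$ be the selected value, or $2^n$ if there is none.
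> 3. Return $w'=\Pi\big(y_{B'}(\gamma)+\frac{2\gamma}{m_i}\zeta\big)$.

We measure progress by

$$
\Phi_\tau(w)=\min_{u\in\mathcal W}\{\Delta(u)+\tau\|u-w\|\}.
$$

This is nondecreasing in $\tau$, and equals $\Delta(w)$ for $\tau\ge1$.

**Lemma 5.** Let $w\in\mathcal W$, $1\le i\le N$ and $\tau=\tau_i$. With probability at least $1-5e^{-i}$,

$$
\Phi_{16\tau}(w')\le\tfrac12\Phi_\tau(w)+\tfrac12\min\{\Phi_\tau(w),H(\tau)\}+2^{-n}.\tag{1}
$$

Inequality (1) is used in two ways. As we lower the level, it drives the potential down to about $H(\tau)$. As we raise the level again, it keeps the potential small until the potential becomes the excess risk itself. The lowest levels may fail with constant probability, so we repeat the trip, turning back one level earlier each time.

> **Algorithm 2**
> 1. Set $w=w_0$.
> 2. In round $k=1,\dots,N$, update $w\leftarrow\mathrm{Step}(w,i)$ for $i=N,N-1,\dots,k,\dots,N-1,N$.
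> 3. Return $w$.

**Theorem 2.** Algorithm 2 is $(\epsilon,\delta)$-DP and uses at most $n/2$ samples. Its output satisfies $\mathbb E\Delta(w)\le O(H(\rho))+n2^{-n}$.

**Remark 1.** In most cases this is already Theorem 1. If the minimizer is unique, some point is at distance at least $1/2$ from it. Then $H(1)\ge1/2$, and the term $n2^{-n}$ is absorbed. Moreover, the proof of Theorem 1 shows that $\rho\le5r$ unless both $d<\log n$ and $\epsilon<\log n/\sqrt n$.

### 4.2 The Remaining Cases

One noisy gradient step removes the additive term in general.

**Lemma 6.** Let $w$ be the output of Algorithm 2 and let $B$ consist of the unused samples. Put $\tilde g=\nabla F_B(w)+2\zeta/|B|$ and $v=\Pi(w-\tilde g/\beta)$. Then $v$ is $(\epsilon,\delta)$-DP and $\mathbb E\Delta(v)=O(H(\rho))$.

When $d$ and $\epsilon$ are both very small, we instead sample a nearly stationary point directly. Call $w\in\mathcal W$ *$\tau$-stationary* if $F_S(w)-F_S(u)\le\tau\|w-u\|$ for all $u\in\mathcal W$.

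**Lemma 7.** There is $Z=Z(S)\ge0$ with $(\mathbb EZ^p)^{1/p}=O(\frac1{\sqrt n}+\frac{d\log n}n)$ such that, for all $\tau\ge 0$, every $\tau$-stationary point has $\Delta(w)\le H(2\tau+Z)$.

> **Algorithm 3**
> 1. For integers $i\ge0$, let $A_i$ be the closed convex hull of the $(2i/n)$-stationary points.
> 2. Let $q=e^{-\epsilon/(4d)}$. Put $K_i=\mathcal W$ for $i\ge n$. For $i<n$, let $K_i$ be the Minkowski sum $(1-q)A_i+qK_{i+1}$.
> 3. Draw $I$ with $\Pr[I=i]\propto e^{-\epsilon i/2}\operatorname{vol}(K_i)$, and return a uniform point $\hat w$ of $K_I$.

**Theorem 3.** Algorithm 3 is $\epsilon$-DP, and $\mathbb E\Delta(\hat w)=O\big(H(\frac1{\sqrt n}+\frac{d\log n}n+\frac d{n\epsilon})\big)$.

## 5 A Lower Bound for Iterated Phased-SGD

The recursion in [16] applies the guarantee of Phased-SGD with the current distance to the optimum in place of $D$. The step sizes, however, are still computed from $D$. No change to the analysis alone can repair this.

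**Proposition 1.** Let $\mathcal W=[-1,1]$, $f(w,x)=w^2/2$, $L=D=\beta=1$, $\theta=\bar\theta=2$ and $\epsilon=n^{-1/2}$. The $\epsilon$-DP version of Iterated Phased-SGD [16, Algorithm 5] has expected excess risk $\Omega(n^{-2/3})$, whereas the stated bound is $O(1/n)$.

## 6 Conclusion

The rates stated in [16] hold without any knowledge of the growth parameters. Outside the degenerate ranges, they follow from the single inequality (1). We leave open whether the same adaptive rates can be reached with $O(n)$ gradient evaluations, and whether one efficient algorithm can cover all $d$ and $\epsilon$.

## Appendix: Omitted Proofs

### A.1 Standard Facts

**Proof of Lemma 1.** From $\lambda\|w-w^*\|^\theta\le t\|w-w^*\|$ we get $\|w-w^*\|\le(t/\lambda)^{1/(\theta-1)}$. Multiply by $t$. ∎

**Proof of Lemma 2.** (a) For $\delta=0$, privacy follows from the triangle inequality, and the tail bound from $\mathbb Ee^{\epsilon\|\zeta\|/2}=2^d$. For $\delta>0$, Propositions 1.3 and 1.6 of [4] give $(\alpha+2\sqrt{\alpha\log(1/\delta)},\delta)$-DP with $\alpha=\epsilon^2/(8\log(1/\delta))$. The first parameter is at most $\epsilon/4+\epsilon/\sqrt2<\epsilon$. The tail bound holds because a standard Gaussian vector has norm above $\sqrt d+\sqrt{2t}$ with probability at most $e^{-t}$.

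(b) This is [9, Theorem 3.23], after rescaling and changing signs.

(c) The norm has mean at most $1/\sqrt m$ and sensitivity $2/m$. Apply McDiarmid's inequality. ∎

**Proof of Lemma 3.** If $r\ge1/2$ or $\mathcal W$ is a point, return $w_0$ and use Lemma 1. Otherwise $n\ge5$ and $\beta\le2Ln/D$.

Replace $\mathcal W$ by its intersection with the ball of radius $2D$ about $w_0$. For $w$ in this intersection, let $h=\|w-w^*\|$, with projections taken in the original problem. The minimizer $u=(Dw^*+hw_0^*)/(D+h)$ satisfies

$$
\|u-w_0\|\le\frac{D(2D+h)+hD}{D+h}=2D,\qquad\|u-w\|\le\frac{Dh+3Dh}{D+h}\le4h .
$$

So the minimum is unchanged and TNC holds with $4^{-\theta}\lambda$, which costs a factor $4^p$. Pass to the affine hull, which can only lower $d$. Finally, rescale so that the diameter and $L$ equal $1$. The claimed bound is invariant under this rescaling, and the smoothness constant becomes at most $4D\beta/L\le8n$. ∎

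**Proof of Lemma 4.** Optimality gives $\langle\gamma\nabla G(y)+y-w,u-y\rangle\ge0$ for all $u\in\mathcal W$, and (i) follows by convexity.

Let $y'=y_{G'}(\gamma)$. Add the optimality conditions of $y$ and $y'$, each tested at the other point, and use the monotonicity of $\nabla G'$:

$$
\|y'-y\|^2\le\gamma\langle\nabla G(y)-\nabla G'(y'),y'-y\rangle\le\gamma\langle\nabla G(y)-\nabla G'(y),y'-y\rangle .
$$

This gives (ii).

For (iii), let $\gamma<\gamma'$, and let $\ell,\ell'$ be the distances from $w$ to the two proximal points. Add (i) for these points, each tested at the other, and apply Cauchy–Schwarz. The result is $(\ell/\gamma-\ell'/\gamma')(\ell'-\ell)\ge0$. If either factor were negative, the other would be positive because $\gamma<\gamma'$. Hence both are nonnegative. ∎

### A.2 The Main Argument

**Proof of Lemma 5.** Let $a=2^{10}i^4\rho=2^{-12}\tau$. Since $\tau\le1$, we have $i^4\le2^{-22}\sqrt n$, so $m_i\ge n/(32i^3)$. Consequently

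$$
\frac{3i}{\sqrt{m_i}}\le a,\qquad\frac{10\kappa i}{m_i}\le a,\qquad\frac{8(\log(2n+2)+i)}{m_i\epsilon_0}\le a .
$$

Let $\gamma_-$ be the largest grid point with $g(\gamma_-)>\tau$, if there is one. Let $\gamma_+$ be the smallest grid point with $g(\gamma_+)<\tau/4$. It exists because $g(2^n)\le2^{-n}$. By Lemmas 2 and 4(ii) and the Laplace tail bound, each of the following five events fails with probability at most $e^{-i}$:

- $|g_B(\gamma_-)-g(\gamma_-)|\le a$;
- $|g_B(\gamma_+)-g(\gamma_+)|\le a$;
- all $2n+2$ Laplace variables have absolute value at most $a$;
- $\|y_{B'}(\gamma)-y(\gamma)\|\le a\gamma$ for the selected $\gamma$, which is independent of $B'$;
- $2\|\zeta\|/m_i\le a$.

Assume that all five hold. By Lemma 4(iii), $g_B>\tau-a$ at all grid points up to $\gamma_-$, so the search passes them. It stops at or before $\gamma_+$.

Write $y=y(\gamma)$ and $g=g(\gamma)$ for the selected $\gamma$. Then $g\le\tau$. If $\gamma>2^{-n}$, we also have $g\ge g(\gamma/2)/2\ge\tau/8$. Since $\|w'-y\|\le2a\gamma$ and $\|w-y\|=\gamma g$, in either case

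$$
16\tau\|w'-y\|\le\gamma\tau^2/128\le\tfrac12g\|w-y\|+2^{-n}.\tag{2}
$$

Lemma 4(i) with $u=y^*$ gives $\Delta(y)\le\tau\|y-y^*\|$, so $\Delta(y)\le H(\tau)$ by Lemma 1. For general $u$ it gives $\Delta(u)\ge\Delta(y)+g\|w-y\|-g\|u-w\|$, and therefore

$$
\Delta(y)+g\|w-y\|\le\Phi_\tau(w).\tag{3}
$$

By (2) and (3),

$$
\Phi_{16\tau}(w')\le\Delta(y)+16\tau\|w'-y\|\le\tfrac12\Phi_\tau(w)+\tfrac12\Delta(y)+2^{-n}.
$$

This proves (1), because $\Delta(y)\le\min\{\Phi_\tau(w),H(\tau)\}$. ∎

**Proof of Theorem 2.** Level $i$ is visited at most $2i$ times, so at most $\sum_i4im_i\le\frac n4\sum_ii^{-2}<n/2$ samples are used. The batches are disjoint and fixed in advance. Each is read by a single mechanism, which is $(\epsilon,\delta)$-DP for any value of the earlier outputs. When $\epsilon_0=\delta$, this uses that $\delta$-DP implies $(0,\delta)$-DP, since $1-e^{-\delta}\le\delta$. Hence the algorithm is private.

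Let $\phi=\Phi_\tau(w)$, where $w$ is the current point and $\tau$ is the slope $\tau_i$ of the next step. After the last step take $\tau=1$, so that $\phi=\Delta(w)$. From one step to the next, $\tau$ grows by a factor of at most $16$. This includes the end, since $1<\tau_{N+1}\le16\tau_N$. So a step at level $i$ that satisfies (1) replaces $\phi$ by at most

$$
\min\{\phi,\tfrac12\phi+\tfrac12H(\tau_i)\}+2^{-n}.
$$

Let $R\in\{1,\dots,N+1\}$ be the least index such that (1) holds at every step of rounds $R,\dots,N$. If $R=k>1$, some step of round $k-1$ failed. Thus

$$
\Pr[R=k]\le\sum_{i\ge k-1}10e^{-i}\le50e^{-k},
$$

and this bound is trivial for $k=1$.

Suppose $R=k$. After the first $k-1$ rounds, $\phi\le H(1)\le H(\tau_{N+1})$. Use the second term of the minimum while round $k$ descends from level $N$ to level $k$, and the first term afterwards. There are $N^2\le n$ steps in total, so the output satisfies

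$$
\Delta(w)\le\sum_{i\ge k}2^{k-i}H(\tau_i)+n2^{-n}\le2^kH(\rho)\sum_{i\ge1}2^{-i}(2^{22}i^4)^p+n2^{-n}.
$$

The last series is a constant depending only on $p$, and $\mathbb E2^R\le50\sum_k(2/e)^k=O(1)$. ∎

### A.3 The Remaining Cases

**Proof of Lemma 6.** Privacy follows as above, since $B$ is a new batch. Let $\xi=\|\tilde g-\nabla F(w)\|$ and $\mu=\beta\|v-w\|$. Lemma 2 gives $\mathbb E\xi^p=O(r^p)$.

The projection satisfies $\langle\tilde g+\beta(v-w),u-v\rangle\ge0$ for all $u\in\mathcal W$. Taking $u=v^*$ and $u=w$ in turn, and using smoothness, we get

$$
\Delta(v)\le\langle\nabla F(v),v-v^*\rangle\le(2\mu+\xi)\|v-v^*\|,\qquad\Delta(v)\le\Delta(w)+\frac{\xi\mu-\mu^2/2}\beta .
$$

If $\mu\le4\xi$, the first inequality and Lemma 1 give $\Delta(v)\le H(9\xi)$. Otherwise the second gives $\Delta(v)\le\Delta(w)-\mu^2/(4\beta)$. Then $\mu^2\le4\beta H(1)$, so $2\mu+\xi\le5\sqrt{\beta H(1)}$. In both cases,

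$$
\Delta(v)\le H(9\xi)+\min\Big\{\Delta(w),\,H\big(5\sqrt{\beta H(1)}\big)\Big\}.
$$

If $\beta H(1)\le r^2$, the minimum is at most $H(5r)$. If not, $H(r)=r^pH(1)>r^{p+2}/\beta\ge n^{-p/2-2}/8$. Then $n2^{-n}=O(H(r))$, and Theorem 2 gives $\mathbb E\Delta(w)=O(H(\rho))$. ∎

**Proof of Lemma 7.** Following [5], fix $z\in\mathcal W_*$ and remove the linear part of the noise:

$$
b(w,x)=f(w,x)-f(z,x)-\langle\nabla f(z,x)-\nabla F(z),w-z\rangle\ \ge\ \langle\nabla F(z),w-z\rangle\ \ge\ 0 .
$$

This function is $3$-Lipschitz and $\beta$-smooth in $w$, and has mean $\Delta(w)$. By continuity, after discarding a null set of $x$, it vanishes on all of $\mathcal W_*$. For $w\notin\mathcal W_*$, let $u_w$ be the unit vector along $w-w^*$, and put

$$
\psi_w(x)=\frac{b(w,x)}{\|w-w^*\|}=\int_0^1\langle\nabla b(w^*+t(w-w^*),x),u_w\rangle\,dt\in[0,3].
$$

Since projection onto $\mathcal W_*$ is nonexpansive, $|\psi_w-\psi_{w'}|\le\beta\|w-w'\|+3\|u_w-u_{w'}\|$. So the family $\{\psi_w\}$ contains a $(1/n)$-net of size $n^{O(d)}$ in the supremum norm.

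Let $\bar\psi$ denote the average of $\psi$ over $S$. From $e^{-\psi/3}\le1-\psi/6$ and Markov's inequality, $\Pr[\mathbb E\psi-2\bar\psi>s]\le e^{-ns/6}$. A union bound over the net gives $\mathbb E\psi_w\le2\bar\psi_w+Z_1$ for all $w$, where $Z_1\ge0$ and $(\mathbb EZ_1^p)^{1/p}=O(d\log n/n)$.

Let $Z_2=\|\nabla F_S(z)-\nabla F(z)\|$, so that $(\mathbb EZ_2^p)^{1/p}=O(1/\sqrt n)$ by Lemma 2(c). Since $b(w^*,\cdot)=0$, a $\tau$-stationary $w$ satisfies

$$
\bar\psi_w\le\frac{F_S(w)-F_S(w^*)}{\|w-w^*\|}+Z_2\le\tau+Z_2 .
$$

Thus $\Delta(w)/\|w-w^*\|=\mathbb E\psi_w\le2\tau+Z$ with $Z=Z_1+2Z_2$. Apply Lemma 1. ∎

**Proof of Theorem 3.** Each $A_i$ contains the empirical minimizers, and $A_i=\mathcal W$ for $i\ge n$. Hence $K_i=\sum_{j\ge0}(1-q)q^jA_{i+j}$ for all $i$.

For neighboring datasets, $F_S-F_{S'}$ is $(2/n)$-Lipschitz. So $A_i(S)\subseteq A_{i+1}(S')$, and therefore $K_i(S)\subseteq K_{i+1}(S')$. The unnormalized output density $\sum_ie^{-\epsilon i/2}\mathbf 1_{K_i}$ thus changes pointwise by a factor of at most $e^{\epsilon/2}$, and so does its integral. This proves $\epsilon$-DP.

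Since $K_i$ contains a translate of $qK_{i+1}$, we have $\operatorname{vol}(K_{i+1})\le e^{\epsilon/4}\operatorname{vol}(K_i)$. Given $S$, it follows that $\Pr[I=i+1]\le e^{-\epsilon/4}\Pr[I=i]$, so $\Pr[I\ge k]\le e^{-\epsilon k/4}$.

Let $J\ge0$ be an independent integer variable with $\Pr[J\ge k]=q^k=e^{-\epsilon k/(4d)}$. By Lemma 7 and convexity, $\Delta\le H(4i/n+Z)$ on $A_i$. Using convexity again on $K_I$,

$$
\mathbb E\Delta(\hat w)\le\mathbb E\,H\big(4(I+J)/n+Z\big).
$$

The claim follows because $(\mathbb E(I+J)^p)^{1/p}=O(d/\epsilon)$. ∎

**Proof of Theorem 1.** Normalize as in Lemma 3. If $\rho\le5r$, use Lemma 6. Otherwise $r<\log n/(4n\epsilon_0)$, which implies

$$
\epsilon_0<\frac{\log n}{4\sqrt n}\le n^{-1/4},\qquad\kappa\epsilon<\tfrac14\log n .
$$

If $\delta=0$, then $d=\kappa\epsilon$. If $\delta>0$, then $\delta\le n^{-1/4}$, so $\sqrt{d\log(1/\delta)}=\kappa\epsilon<\log(1/\delta)$. This gives $d<\log(1/\delta)$, and hence $d\le\kappa\epsilon$. In both cases $d/\epsilon\le\kappa$ and $d<\log n$, so Theorem 3 gives $O(H(r))$. The choice between the two algorithms depends only on $n,d,\epsilon,\delta$. ∎

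### A.4 The Counterexample

**Proof of Proposition 1.** Let $n$ be large. The last call to Phased-SGD receives $m=\Theta(n)$ samples, with $m\le n$, and has base step size $\min\{4/\sqrt m,\epsilon\}=\epsilon$. Its phase $i\le\lceil\log_2m\rceil$ takes at most $2^{-i}n$ projected gradient steps of size $4^{-i}\epsilon$. It then averages the iterates and adds $\xi_i\sim\mathrm{Lap}(4^{1-i})$ to obtain $w_i$.

Put $a_i=\min\{|w_i|,1\}$, and let $j$ be the least integer with $8^j\ge\sqrt n$. Each gradient step in phase $i$ preserves the sign of $w$ and multiplies $\min\{|w|,1\}$ by at least $1-4^{-i}\epsilon$. Hence $a_i\ge(1-8^{j-i})a_{i-1}-|\xi_i|$ for $i>j$, and so

$$
a_{\rm last}\ge\tfrac67a_j-\sum_{i>j}|\xi_i| .
$$

Whatever happens before phase $j$, we have $a_j\ge7\cdot4^{-j}$ with probability at least $\frac12e^{-7/4}$. Independently, $\sum_{i>j}|\xi_i|$ has mean at most $\frac43\cdot4^{-j}$, so it is at most $4\cdot4^{-j}$ with probability at least $2/3$.

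With constant probability, therefore, $a_{\rm last}\ge2\cdot4^{-j}\ge n^{-1/3}/2$. The expected excess risk is $\Omega(n^{-2/3})$, even if the output is projected onto $\mathcal W$. ∎
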